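# The Fourth Moment Decides the Rank Threshold for LoRA Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Park (2026) argues, from a parameter count and a Gaussian feature model, that rank one removes spurious local minima from few-shot LoRA in the neural tangent kernel regime. The same paper measures Jacobian kurtosis in the thousands and expects the conclusion to survive. We ask which entry distributions actually permit rank one. We answer this for weight-decayed LoRA with a fixed training set, growing width, and i.i.d. Jacobian entries whose law $\xi$ is symmetric and has a density and finite variance. Only two thresholds occur. If $s^4\,\mathbb P(|\xi|>s)\to0$, then with probability tending to one every second-order stationary point, at every rank, is globally optimal and has rank at most one. For every other law, the probability of a spurious point tends to zero exactly when $r(r+3)/2>M$, where $M=KN$ for squared error and $M=(K-1)N$ for cross-entropy. Under power-law tails of index below four, rank-one LoRA with squared error or binary cross-entropy has at least $2^{M-1}-1$ spurious local minima with probability tending to one.

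## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2021) fine-tunes an $m\times n$ weight matrix through an update $uv^\top$ of rank at most $r$. The training problem stays nonconvex after the network is linearized, so the rank must be large enough to keep local search from getting stuck.

For $N$ samples and $K$ outputs, Jang et al. (2024) show that $r(r+1)/2>KN$ is enough after a generic perturbation of the objective. Park (2026) proposes comparing $KN$ with the dimension $r(m+n)-r^2$ instead, which gives $r=1$ in a wide layer. The quantitative part of that analysis uses Gaussian Jacobians. Its final appendix reports excess kurtosis $22{,}714$ and $2{,}522$ for two RoBERTa Jacobians, and argues that rank-one sufficiency persists because it rests on dimensions alone. This raises a question: *how heavy can the Jacobian entries be before rank one stops being enough, and what is the threshold after that?*

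We keep the i.i.d. model and the few-shot regime, and vary the entry law. The dividing line is

$$
\lim_{s\to\infty}s^4\,\mathbb P(|\xi|>s)=0,\tag{T}
$$

a condition slightly weaker than finite kurtosis. Under (T), rank one suffices for every nonnegative smooth convex loss and every positive weight decay (Theorem 1). Without (T), a few large entries turn LoRA into a spin glass with one spin per independent output. Spurious minima then persist at all ranks with $r(r+3)/2\le M$, although the ratio of parameters to targets diverges (Theorem 2). For power laws, rank one typically has exponentially many of them (Theorem 3). No law gives an intermediate threshold (Theorem 4).

Section 2 discusses related work and Section 3 sets up the model. Section 4 states the results, Section 5 gives their limitations, and Section 6 concludes. Proofs are in the appendices.

## 2 Related work

**LoRA landscapes.** Besides the two papers above, Nguyen-Chi et al. (2026) prove generic rank deficiency of stationary points for perturbed objectives. Zhang et al. (2026) and McRae and Zhang (2026) give rank conditions under restricted curvature. McRae (2026) treats recovery from random measurements with more than four moments. Such recovery guarantees need enough measurements to identify a low-rank matrix. Here the number of measurements is bounded, and the moment condition is necessary as well as sufficient.

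**Burer–Monteiro factorization.** Boumal et al. (2018) prove generic absence of spurious points for semidefinite programs with $M$ constraints when $r(r+1)/2>M$. Waldspurger and Waters (2020) improve this to $r(r+3)/2>M$ and construct Max-Cut costs showing that it is sharp. We use their construction, and Lemma 3 is a routine adaptation of their upper bound. What is new in Theorem 2 is that every i.i.d. law violating (T) produces these instances with non-vanishing probability.

**Spectral edges.** Lee and Yin (2014) and Ding and Yang (2018) show that (T) characterizes Tracy–Widom fluctuations. For heavier power laws, the largest entries govern the edge (Auffinger et al., 2009). These results concern one matrix, whereas a LoRA stationary point involves a combination of Jacobians whose coefficients depend on the Jacobians themselves. We handle this with a two-matrix stability estimate, related to the resampling result of Bordenave et al. (2020). Its proof uses Green function comparison (Erdős et al., 2012), the interpolation of Knowles and Yin (2017), and the truncation idea of Lee and Yin.

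## 3 Setup and background

Let $f_{ij}$ be the pretrained output $j$ on sample $i$, and let $G_{ij}\in\mathbb R^{m\times n}$ be its Jacobian. The linearized outputs are $f_{ij}+\langle G_{ij},uv^\top\rangle$. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, and $\chi_j(\cdot)$ for the $j$-th largest eigenvalue. Scalars added to matrices denote multiples of the identity.

**LoRA.** For $u\in\mathbb R^{m\times r}$ and $v\in\mathbb R^{n\times r}$, the objective has the form

$$
\hat L_\lambda(u,v)=\phi(a)+\tfrac\lambda2\big(\|u\|_F^2+\|v\|_F^2\big),\qquad a_k=\langle A_k,uv^\top\rangle,\quad k=1,\dots,M.
$$

- For squared error (MSE), $k=(i,j)$ and $M=KN$. We assume that each residual $y_k=Y_{ij}-f_{ij}$ is nonzero. Set $A_k=\operatorname{sgn}(y_k)G_{ij}$, $\bar a_k=|y_k|$, and $\phi(a)=|a-\bar a|^2/(2N)$.
- For cross-entropy (CE) with true classes $c_i$, $k=(i,j)$ with $j\ne c_i$, and $M=(K-1)N$. Set $A_k=G_{ic_i}-G_{ij}$, $\bar a_k=1$, and $\phi(a)=\frac1N\sum_i\log\big(1+\sum_{j\ne c_i}e^{f_{ij}-f_{ic_i}-a_{ij}}\big)$.

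A second-order stationary point (SOSP) has zero gradient and positive semidefinite Hessian. It is *spurious* if it is not a global minimizer at the same rank. The *full optimum* is the minimum over all ranks.

**Feature model.** The numbers $K,N$, the labels and the $f_{ij}$ are fixed. The width $n$ tends to infinity, and $m/n$ has a finite positive limit. The entries of all the matrices $\sqrt n\,G_{ij}$ are independent copies of a symmetric variable $\xi$ with a density and variance one. The weight decay $\lambda=\lambda_n>0$ is deterministic.

**Optimality conditions.** Put

$$
U=\begin{pmatrix}u\\v\end{pmatrix},\qquad H_k=\begin{pmatrix}0&A_k\\A_k^\top&0\end{pmatrix},\qquad H(z)=\sum_kz_kH_k.
$$

We use the same notation for other linear combinations. Then $a_k=\frac12\langle H_k,UU^\top\rangle$. With $z=-\nabla\phi(a)$ and $\ell_k(V)=\langle H_kU,V\rangle$,

$$
\nabla\hat L_\lambda=(\lambda-H(z))U,\qquad 
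\nabla^2\hat L_\lambda[V,V]=\langle\lambda-H(z),VV^\top\rangle+\ell(V)^\top\nabla^2\phi(a)\,\ell(V).\tag{1}
$$

The objective is convex in $UU^\top\succeq0$. Hence a stationary point attains the full optimum if and only if

$$
H(z)\preceq\lambda.\tag{2}
$$

## 4 Theoretical results

### 4.1 Rank one via edge stability

In this subsection and Appendices A and B, we take the $A_k$ to be the $KN$ independent Jacobians themselves, and $M=KN$. Define

$$
E_n=1+\sqrt{m/n},\qquad X(z)=n^{2/3}\big(H(z)-E_n\big).
$$

**Lemma 1 (Edge stability).** *Assume (T). Let $z_n,z_n'$ be deterministic unit vectors with $|z_n-z_n'|=O(n^{-1/3})$.*

*(a) For each fixed $l$, the $l$ largest eigenvalues of $X(z_n)$ converge in law to a vector with almost surely distinct entries. Its law does not depend on $(z_n)$.*

*(b) $\|(\mathrm i-X(z_n))^{-1}-(\mathrm i-X(z_n'))^{-1}\|\to0$ in probability.*

We will show that the vector $z$ of every nonzero SOSP lies within angle $O(n^{-1/3})$ of a deterministic direction. In that window, Lemma 1 yields a direction of negative curvature whenever (2) fails. This direction satisfies $\ell(V)=0$, so the curvature of the loss plays no role.

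**Theorem 1 (Light tails).** *Assume (T). Let $\phi_n\ge0$ be any deterministic convex $C^2$ functions of the $KN$ outputs, and let $\lambda_n>0$ be arbitrary. With probability tending to one, simultaneously for all $r\ge1$, every SOSP attains the full optimum and has rank at most one.*

### 4.2 Heavy tails and the spin problem

For $t\in(0,\infty)^M$ and a symmetric matrix $J$ with zero diagonal, consider

$$
\text{maximize }\langle J,PP^\top\rangle\quad\text{over }P\in\mathbb R^{M\times r}\text{ with rows }|P_k|^2=t_k.\tag{3}
$$

Call a feasible $P$ of rank $r$ *stable* if some $S=\operatorname{diag}(\mu)-J$ has the following two properties:

- $SP=0$;
- $\langle S,\dot P\dot P^\top\rangle>0$ for every $\dot P\ne0$ such that $P^\top\dot P$ is symmetric and $\langle P_k,\dot P_k\rangle=0$ for all $k$.

At $r=1$ the second condition is vacuous, and all $2^M$ feasible points are stable.

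**Lemma 2 (Transfer).** *Consider a sequence of deterministic MSE or CE instances with the same $\phi$, and positive numbers $\theta,\delta$ with $\lambda/\theta\to0$ and $\delta\to0$. In some orthonormal basis write*

$$
\frac{H_k}\theta=\begin{pmatrix}C_k&B_k^\top\\B_k&D_k\end{pmatrix},\qquad C_k\in\mathbb R^{M\times M},\qquad F(z)=C(z)+B(z)^\top(I-D(z))^{-1}B(z).
$$

*Let $g\in(0,\infty)^M$ and $z^0_k=1/g_k$, and let $Z\subset(0,\infty)^M$ be a compact neighborhood of $z^0$. Assume:*

*(i) $C_k\to g_ke_ke_k^\top$, $\|B_k\|\to0$, $\|D_k\|=O(1)$, and $D(z)\preceq1-c$ on $Z$ for some $c>0$;*

*(ii) the off-diagonal part of $F(z)/\delta$ converges uniformly on $Z$ to a linear function $J(z)$.*

*Let $P^0$ be stable for (3) with $J=J(z^0)$ and $t_k=\bar a_k/g_k$, with associated matrix $S$. Then $\hat L_\lambda$ eventually has a local minimizer equal to $\binom{P^0}{0}+o(1)$, up to a positive factor independent of $P^0$. It misses the full optimum if $S\not\succeq0$. It attains the full optimum if $r=1$ and $S\succeq0$ has rank $M-1$.*

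In the random model, each spin comes from one large entry. The couplings come from the ordinary entries at which the rows and columns of two large entries cross.

**Theorem 2 (Heavy tails).** *Suppose (T) fails, $\lambda_n$ is bounded, and $r(r+3)/2\le M$. For MSE and for CE,*

$$
\limsup_{n\to\infty}\mathbb P(\hat L_\lambda\text{ has a spurious local minimum at rank }r)>0.
$$

*This remains true if we also require the full optimum to be attained at rank one.*

**Theorem 3 (Power laws).** *Suppose $\mathbb P(|\xi|>s)$ is regularly varying with index $-\alpha$, where $2<\alpha<4$, and $\lambda_n$ is bounded. Then Theorem 2 holds with $\liminf$. Moreover, for MSE and for binary CE, with probability tending to one there are at least $2^{M-1}-1$ spurious local minima at rank one with distinct updates $uv^\top$.*

### 4.3 The tail divide

**Lemma 3 (Generic upper bound).** *If $r(r+3)/2>M$, then for Lebesgue-almost every $(A_k)$ and every $\lambda>0$, every SOSP attains the full optimum.*

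Since $(A_k)$ has a density, Theorems 1 and 2 and Lemma 3 together determine the threshold.

**Theorem 4 (Tail-dependent threshold).** *Fix $r\ge1$ and a bounded sequence $\lambda_n>0$. For MSE and for CE, the probability of a spurious SOSP tends to zero if and only if (T) holds or $r(r+3)/2>M$.*

For example, a standardized Student law allows rank one with more than four degrees of freedom. With exactly four it already requires $r(r+3)/2>M$. The table gives the wide-layer thresholds for sample sizes used by Park (2026).

| Loss | $K$ | $N$ | (T) holds | (T) fails |
|---|---|---|---|---|
| MSE | 2 | 32 | 1 | 10 |
| CE | 2 | 32 | 1 | 7 |
| CE | 3 | 48 | 1 | 13 |

Theorem 1 proves the rank-one prescription in this limit, well beyond Gaussian features and for any number of classes. The dimension count alone does not imply it. In particular, Theorem 2 contradicts the last assertion of Lemma 2 in Park (2026), that $r(m+n)-r^2>KN$ suffices for almost every choice of features. It also shows that weight-decayed cross-entropy can have a nontrivial rank threshold.

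## 5 Limitations

The sample size is fixed, and we give no rates in the width. Real Jacobians have dependent entries, so a measured kurtosis does not by itself place a network on either side of (T). For $r\ge2$, the failure probability in Theorem 2 may be small. The competing minima we construct have nearly equal training loss. We make no claim about their test error or about which one an optimizer reaches, and we report no experiments.

## 6 Conclusion

For wide i.i.d. Jacobians, the rank threshold of weight-decayed LoRA is either $1$ or the least $r$ with $r(r+3)/2>M$. The loss and the number of classes enter only through $M$. The tail condition (T) decides which value applies.

## A Proof of Lemma 1

We use two published results. First, part (a) holds for Gaussian entries, and the limit is a multiple of the top of the GOE Airy point process (Soshnikov, 2002; Ramírez et al., 2011).

Second, we use the following consequence of the local law of Ding and Yang (2018, Lemmas 3.6 and 3.11). Fix $\epsilon=1/100$ and $\tau\in\{1/30,1/4\}$. Let $A$ have i.i.d. centered entries of variance $1/n$, whose law may depend on $n$. Suppose $\max|A_{pq}|\le Cn^{-\tau}$ with probability at least $1-e^{-n^c}$. Let $H$ be its symmetrization and $R=(\zeta-H)^{-1}$. With probability $1-O(n^{-10})$,

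$$
\max_{a,b}|R_{ab}|\le C,\qquad\max_a|\operatorname{Im}R_{aa}|\le\kappa:=n^{-\tau+\epsilon},\tag{4}
$$

for all $\zeta=x+\mathrm i\eta$ with $|x-E_n|\le n^{-2/3+\epsilon}$ and $n^{-2/3-\epsilon}\le\eta\le2n^{-2/3}$. Their Green function at $\zeta^2$ becomes $-R$ when its two diagonal blocks are multiplied by $\zeta^{-1}$ and $\zeta$.

The identity $|Re_a|^2=|\operatorname{Im}R_{aa}|/\eta$ gives two further bounds. If $R_1,\dots,R_k$ are resolvents satisfying (4) at the same height $\eta$, or their conjugates, then

$$
\|R_1\|_F^2\le Cn\kappa/\eta,\qquad\eta^{k-1}|(R_1\cdots R_k)_{ab}|\le\kappa\quad(k\ge2).\tag{5}
$$

**Step 1: Gaussian entries.** Take $\tau=1/4$, $\eta=n^{-2/3}$ and $\zeta=E_n+\mathrm i\eta$, so that $\eta R=(\mathrm i-X)^{-1}$. Move from $z_n$ to $z_n'$ along a great circle at unit speed. At each point $\dot H$ is an independent copy of $H$. Therefore

$$
\mathbb E\|\eta R\dot HR\|_F\le C\eta n^{-1/2}\,\mathbb E\|R\|_F^2\le Cn^{1/4+\epsilon}.
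$$

The arc has length $O(n^{-1/3})$, which proves (b) in this case.

**Step 2: Truncated entries.** Take $\tau=1/30$. Condition $\xi$ on $|\xi|\le n^{1/2-\tau}$. By (T), the resulting law has variance $1-O(n^{-1+2\tau})$ and fourth moment $O(\log n)$. We may normalize the variance. This only replaces $X$ by $(1+o(1))X+o(1)$, which affects neither (a) nor (b).

We compare two kinds of statistic with their Gaussian versions. The first is

$$
\mathcal D=\|(\mathrm i-X(z_n))^{-1}-(\mathrm i-X(z_n'))^{-1}\|_F^2.
$$

The second is $\mathcal N(x)=\operatorname{tr}f\big((H(z_n)-x)/\eta\big)$, with $\eta=n^{-2/3-\epsilon}$ and $x=E_n+O(n^{-2/3})$. Here $f$ is the distribution function with density proportional to $(1+s^2)^{-300}$.

Let $h\in\mathbb R^M$ collect the entries of $A_1,\dots,A_M$ at one position. A first derivative in $h$ of either statistic is a bounded linear combination of terms $\eta^{k-1}(R_1\cdots R_k)_{ab}$, with $k=3$ for $\mathcal D$ and $k=600$ for $\mathcal N$. Differentiating such a term produces products of two terms of the same form, with lengths $k_1+k_2=k+1$. At least one length is at least two. By (4) and (5), all derivatives of orders one to four are $O(\kappa)$. The same holds for any function $\Phi$ of finitely many of these statistics that is bounded together with its first four derivatives.

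For $t\in[0,1]$, give each position independently the truncated law with probability $t$ and the Gaussian law otherwise. The entries remain i.i.d., so (4) applies. By the resolvent expansion, it persists up to a constant factor for all values $|h|\le Cn^{-\tau}$ at any one position.

The derivative $\frac d{dt}\mathbb E\Phi$ is the sum, over the $mn$ positions, of the change in expectation when the law at that position is switched. The two laws have the same moments through order three. Taylor's theorem gives

$$
\Big|\frac d{dt}\mathbb E\Phi\Big|\le Cn^2\cdot\kappa\,n^{-2}\log n+o(1)=o(1),
$$

uniformly in $t$. Choosing $\Phi=1-e^{-\mathcal D}$ proves (b).

For (a), take $\Phi=\prod_{j\le l}g_j\big(\mathcal N(E_n+s_jn^{-2/3})\big)$, where $g_j$ increases smoothly from $0$ at $j-\frac23$ to $1$ at $j-\frac13$. We have $|f(s)-\mathbf 1_{s>0}|=O(n^{-2})$ for $|s|\ge n^{\epsilon/2}$. Hence $\Phi$ lies between the indicators of the two events

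$$
\{\chi_j(X(z_n))>s_j\pm n^{-\epsilon/2}\text{ for all }j\le l\}.
$$

Thus the Gaussian limit law carries over.

**Step 3: Removing the truncation.** Replace each copy of $\xi$ exceeding $n^{1/2-\tau}$ in modulus by an independent truncated copy. Call the resulting matrices $\tilde H,\tilde X$. They are independent of the set $\mathcal I$ of rows and columns containing a replacement.

A given position is affected with probability $O(n^{-2+4\tau})$. With probability tending to one, the affected positions therefore lie in distinct rows and columns. By (T), the largest copy of $|\xi|$ is $o_{\mathbb P}(\sqrt n)$. So $W=H-\tilde H$ is supported on $\mathcal I\times\mathcal I$ and has norm $o_{\mathbb P}(1)$.

By Step 2, the event $\tilde X\preceq C_0-1$ has probability as close to one as we wish when $C_0$ is large. Set $\eta=n^{-2/3}$, $x=E_n+C_0\eta$, and $\tilde R=(x+\mathrm i\eta-\tilde H)^{-1}$. On this event, $0\prec(x-\tilde H)^{-1}\preceq2\operatorname{Re}\tilde R$.

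For $a\ne b$ we have $\mathbb P(a,b\in\mathcal I)=O(n^{-2+8\tau})$. Whenever (4) holds, independence and (5) give

$$
\mathbb E\Big[\sum_{a\ne b\in\mathcal I}|\tilde R_{ab}|^2\,\Big|\,\tilde H\Big]=O(n^{-1/3+8\tau})=o(1).
$$

The diagonal of $\tilde R$ is bounded, so the $\mathcal I\times\mathcal I$ block of $(x-\tilde H)^{-1}$ has norm $O_{\mathbb P}(1)$. It follows that $\|(x-\tilde H)^{-1/2}W(x-\tilde H)^{-1/2}\|=o_{\mathbb P}(1)$. Equivalently,

$$
(1-o_{\mathbb P}(1))(C_0-\tilde X)\preceq C_0-X\preceq(1+o_{\mathbb P}(1))(C_0-\tilde X).
$$

Hence the top eigenvalues of $X$ and $\tilde X$ differ by $o_{\mathbb P}(1)$, and so do $(C_0-X)^{-1}$ and $(C_0-\tilde X)^{-1}$.

Finally, for any symmetric $X,X'\preceq C_0-1$, the resolvent identity gives

$$
\|(C_0-X)^{-1}-(C_0-X')^{-1}\|\asymp\|(\mathrm i-X)^{-1}-(\mathrm i-X')^{-1}\|,\tag{6}
$$

with constants depending only on $C_0$. This is because $(\mathrm i-X)(C_0-X)^{-1}$ and its inverse are bounded. Both (a) and (b) follow. ∎

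## B Proof of Theorem 1

Suppose the conclusion fails with probability at least $\varepsilon>0$ for infinitely many $n$. Choose $\Lambda>0$ so that the limit law of $\chi_1$ in Lemma 1 gives $[\Lambda,\infty)$ mass below $\varepsilon/2$.

**Step 1: A deterministic direction.** Put $\varrho=\lambda/(E_n+\Lambda n^{-2/3})$. Let $a^0$ minimize $\phi(a)+\varrho|a|$, and set $z^0=-\nabla\phi(a^0)$. Then $|z^0|\le\varrho$, and $z^0=\varrho a^0/|a^0|$ if $a^0\ne0$. Choose a unit vector $e$ with $z^0=|z^0|e$, and identify $e^\perp$ isometrically with $\mathbb R^{M-1}$.

For $w\in e^\perp$ let $X_w=X(e+n^{-1/3}w)$, which is affine in $w$. If $z_w$ is the normalization of $e+n^{-1/3}w$, then for fixed $w$,

$$
X_w-\tfrac12E_n|w|^2=(1+o(1))X(z_w)+o(1).
$$

By Lemma 1 and a diagonal argument, we can select one outcome for each of infinitely many $n$ such that the theorem's conclusion fails and:

- $\chi_1(X_0)<\Lambda$;
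- the top $M+2$ eigenvalues of $X_0$ stay bounded and uniformly separated;
- for every rational $w$, $\chi_1(X_w)$ stays bounded, and the resolvents of $X_w-\frac12E_n|w|^2$ and $X_0$ at $\mathrm i$ differ by $o(1)$.

We argue deterministically along this sequence.

**Step 2: Uniform stability.** Fix $L>0$ with $\chi_{M+1}(X_0)+L^2/2>\Lambda+1$ throughout. Since $\chi_1(X_w)$ is convex, there is a constant $C_0$ with $X_w\preceq C_0-1$ for $|w|\le L+2$. On this ball define

$$
T_w=C_0+\tfrac12E_n|w|^2-X_w\succeq I.
$$

Write $\partial_a$ for the derivative in $w_a$. Then $\partial_a\partial_bT=E_n\delta_{ab}$. For $|w|\le L+1$, changing $w_a$ by $\pm1$ gives $T\pm\partial_aT+E_n/2\succeq0$. Hence $\|T^{-1/2}(\partial_aT)T^{-1/2}\|=O(1)$, and the derivatives of $T_w^{-1}$ of each fixed order are uniformly bounded.

By (6), $T_w^{-1}-T_0^{-1}\to0$ at rational points. The convergence is therefore uniform. Taking difference quotients, the first two derivatives of $T_w^{-1}$ also tend to zero uniformly on $|w|\le L$.

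In particular, the lowest eigenvalues $\tau_1<\dots<\tau_{M+2}$ of $T_w$ differ by $o(1)$ from those of $T_0$. Let $x_1,\dots,x_{M+2}$ be the corresponding unit eigenvectors. Testing the first and second derivatives of $T^{-1}$ on them gives

$$
x_j^\top(\partial_aT)x_{j'}=o(1),\qquad x_j^\top(\partial_aT)T^{-1}(\partial_bT)x_j=\tfrac12E_n\delta_{ab}+o(1),\tag{7}
$$

uniformly on $|w|\le L$.

**Step 3: Locating an SOSP.** If $U=0$ is an SOSP, then (1) implies (2). So let $U\ne0$ be an SOSP at any rank, with associated vectors $a,z$. Since $H(z^0)\prec\lambda$,

$$
\langle z^0,a\rangle<\tfrac\lambda2\|U\|_F^2=\langle z,a\rangle.
$$

Convexity of $\phi$ gives $\langle z-z^0,a-a^0\rangle\le0$, so $\langle z-z^0,a^0\rangle>0$. Thus $a^0\ne0$ and $\langle z,e\rangle>\varrho$. Write $z=\langle z,e\rangle(e+n^{-1/3}w)$ with $w\perp e$.

At most $M$ eigenvalues of $H(z)$ exceed $\lambda$. Otherwise, for a fixed unit $c\in\mathbb R^r$, their eigenvectors would span some $x\ne0$ with $\ell(xc^\top)=0$, and (1) would be negative at $V=xc^\top$. Consequently

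$$
\chi_{M+1}(X_w)<\Lambda.\tag{8}
$$

Suppose $|w|>L$, and let $w'=Lw/|w|$. On the top $(M+1)$-dimensional eigenspace of $X_{w'}$, Step 2 gives $X_{w'}\succ\Lambda$. At $w'$ we also have

$$
\sum_aw'_a\,\partial_aT=E_nL^2-(X_{w'}-X_0).
$$

By (7), the form $X_{w'}-X_0$ is positive on that eigenspace. Hence $X_w=X_{w'}+(|w|/L-1)(X_{w'}-X_0)$ exceeds $\Lambda$ there, contradicting (8). So $|w|\le L$.

**Step 4: Negative curvature.** By stationarity, $\lambda=\chi_j(H(z))$ for some $j\le M+1$. This eigenvalue is simple, so $U=x_jc^\top$ has rank one. Also, $\lambda-H(z)$ is a positive multiple of $T-\tau_j$, where $T=T_w$.

Suppose $j>1$. Let $d_a$ be the projection of $T^{-1}(\partial_aT)x_j$ onto $x_j^\perp$. By (7),

$$
x_j^\top(\partial_bT)d_a=d_b^\top Td_a=\tfrac12E_n\delta_{ab}+o(1).
$$

There are therefore coefficients $\beta_a=o(1)$ such that $x=x_1+\sum_a\beta_ad_a$ satisfies $x_j^\top(\partial_bT)x=0$ for all $b$. Moreover $x\perp x_j$. Every $H_k$ is a linear combination of $I$, $H(z)$ and the $\partial_bT$, so $\ell(xc^\top)=0$.

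The correction $x-x_1$ has $T$-norm $o(1)$, and $T\succeq I$. Hence

$$
x^\top(T-\tau_j)x=\tau_1-\tau_j+o(1)<0,
$$

which contradicts second-order stationarity.

Thus $j=1$ and (2) holds. The theorem's conclusion holds for all large $n$ along our sequence, contrary to its selection. ∎

## C Proof of Lemma 2

**Step 1: Scaling.** Put $\varepsilon=\lambda/\theta$. Let $\nu=1$ for MSE and $\nu=\log(1/\varepsilon)$ for CE. For small $\varepsilon$ and $z\in Z$, the equation $-\nabla\phi(a)=\varepsilon z$ has a continuous solution $a^\varepsilon(z)$ with

$$
a^\varepsilon(z)/\nu\to\bar a\ \text{ uniformly},\qquad\nabla^2\phi(a^\varepsilon(z))\succeq c\varepsilon.\tag{9}
$$

For MSE it is $\bar a-N\varepsilon z$. For CE, set $p=N\varepsilon z$ and

$$
a^\varepsilon_{ij}=f_{ij}-f_{ic_i}+\log\frac{1-\sum_{l\ne c_i}p_{il}}{p_{ij}}.
$$

The Hessian blocks are then $(\operatorname{diag}(p_i)-p_ip_i^\top)/N$, which gives (9).

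**Step 2: A stationary point.** Let $\mathcal H=\{P:(P^0)^\top P\text{ is symmetric}\}$, with orthogonal projection $\Pi$. Its orthogonal complement consists of the matrices $P^0\Omega$ with $\Omega$ skew-symmetric. Let $\tilde J(z)$ be the off-diagonal part of $F(z)/\delta$, and set

$$
\tilde S=\operatorname{diag}(\mu)-\tilde J(z),\qquad\bar U=\begin{pmatrix}P\\(I-D(z))^{-1}B(z)P\end{pmatrix}.
$$

Consider the following square system in $(z,\mu,P)\in Z\times\mathbb R^M\times\mathcal H$:

$$
F_{kk}(z)+\delta\mu_k=1,\qquad\Pi(\tilde SP)=0,\qquad\langle H_k/\theta,\bar U\bar U^\top\rangle=a_k^\varepsilon(z)/\nu.\tag{10}
$$

It converges locally uniformly to

$$
g_kz_k=1,\qquad\Pi\big((\operatorname{diag}(\mu)-J(z))P\big)=0,\qquad g_k|P_k|^2=\bar a_k.
$$

The limit has the solution $(z^0,\mu^0,P^0)$, where $\mu^0$ is the diagonal of $S$.

This solution is nondegenerate. For a vector in the kernel of the Jacobian, the first equation gives $\dot z=0$ and the third gives $\langle P_k^0,\dot P_k\rangle=0$. Pairing the second with $\dot P$ gives $\langle S,\dot P\dot P^\top\rangle=0$, so $\dot P=0$ by stability. Since $\operatorname{diag}(\dot\mu)P^0\in\mathcal H$, we then get $\dot\mu=0$. By Brouwer degree, (10) eventually has solutions converging to $(z^0,\mu^0,P^0)$.

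At such a solution, $\tilde SP=P^0\Omega$ with $\Omega$ skew-symmetric. The matrix $\Gamma=P^\top P^0$ is symmetric positive definite, and $\Gamma\Omega=P^\top\tilde SP$ is symmetric. So $\Gamma\Omega+\Omega\Gamma=0$, which forces $\Omega=0$.

Since $I-F(z)=\delta\tilde S$, we obtain $H(z)\bar U=\theta\bar U$. The point $U=\sqrt{2\nu/\theta}\,\bar U$ has outputs $a^\varepsilon(z)$ and satisfies $H(\varepsilon z)U=\lambda U$. It is therefore stationary.

**Step 3: Local minimality.** Write a direction as $V=\binom{\dot P}{(I-D)^{-1}B\dot P+Q}$, with $B,D$ evaluated at $z$. Completing the square in (1) and using (9) gives

$$
\frac{\nabla^2\hat L_\lambda[V,V]}{\lambda\delta}\ge\langle\tilde S,\dot P\dot P^\top\rangle+\frac c\delta\|Q\|_F^2+\frac c\delta\sum_k\langle H_k\bar U/\theta,V\rangle^2.
$$

Here $\tilde S\to S$ and $\langle H_k\bar U/\theta,V\rangle=g_k\langle P_k^0,\dot P_k\rangle+o(\|V\|_F)$.

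By stability, there is a constant $C_1>0$ for which $\langle S,\dot P\dot P^\top\rangle+C_1\sum_kg_k^2\langle P_k^0,\dot P_k\rangle^2$ is positive definite on $\mathcal H$. Lowering $c/\delta$ to $C_1$ shows that the Hessian is eventually positive definite on $\{V:\dot P\in\mathcal H\}$. This subspace complements the tangent space of the orbit $U\cdot O(r)$. The objective is constant on orbits, so $U$ is a local minimizer.

**Step 4: The certificate.** By the Schur complement, (2) holds at $U$ if and only if $\tilde S\succeq0$. A negative eigenvalue of $S$ persists in $\tilde S$. If $S\succeq0$ has rank $M-1$, then $\tilde S$ eventually has $M-1$ positive eigenvalues and annihilates $P$, so $\tilde S\succeq0$. ∎

## D Proofs for heavy tails

Write $\psi(s)=\mathbb P(|\xi|>s)$.

### D.1 Choosing a scale

Suppose (T) fails. We claim that there are constants $c,C>0$ and arbitrarily large $s$ such that

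$$
s^4\psi(s)\ge c,\qquad t^4\psi(t)\le Cs^4\psi(s)\ \ (t\le s),\qquad\psi(2s)\le\psi(s)/2.\tag{11}
$$

Let $h(s)=s^4\psi(s)$. If $h$ is bounded, the first two properties hold wherever $h(s)\ge\frac12\limsup h$. If $h$ is unbounded, they hold at its large running maxima. If the third property fails at $s$, then $h(2s)>8h(s)$ and $h\le2h(2s)$ on $[s,2s]$. The first two properties then hold at $2s$ with the same constants, provided $C\ge2$. This doubling must stop because $\psi(t)\le t^{-2}$, which proves the claim.

Next let $\tilde A$ be an $m\times n$ matrix of independent copies of $\xi\mathbf 1_{|\xi|\le s}$, or of $\xi$ conditioned on $|\xi|\le s$. Under (11),

$$
\mathbb E\|\tilde A\|\le Cs\,(n^2\psi(s))^{1/4}.\tag{12}
$$

To see this, divide the entries by $Cs\psi(s)^{1/4}$, so that their squares $W_{pq}$ satisfy $\mathbb P(W_{pq}>t)\le t^{-2}$. For i.i.d. centered entries, the expected norm is at most a constant times the expected largest Euclidean norm of a row or column (Seginer, 2000). So it suffices to show $\mathbb E\max_p\sum_qW_{pq}=O(n)$, and likewise for columns.

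The sum $\Sigma_p$ of the terms at most $n^{3/4}$ in row $p$ satisfies $\mathbb Ee^{\Sigma_p/n^{3/4}}\le e^{4n^{1/4}}$. Hence $\mathbb E\max_p\Sigma_p=O(n)$. The remaining terms $W'_{pq}$ have mean at most $2n^{-3/4}$, and

$$
\max_p\sum_qW'_{pq}\le\max_{p,q}W_{pq}+\Big(\sum_p\sum_{q\ne q'}W'_{pq}W'_{pq'}\Big)^{1/2}.
$$

The two terms on the right have expectations $O(n)$ and $O(n^{3/4})$. This proves (12).

### D.2 Proof of Theorem 2

**Step 1: Bad couplings.** Take $t=\bar a$ in (3). Call $J$ *bad* if it has a stable rank-$r$ point with $S\not\succeq0$, and a feasible rank-one point whose $S$ is positive semidefinite of rank $M-1$. Badness is invariant under positive scaling.

Waldspurger and Waters (2020, Corollary 1) prove the following for $r(r+3)/2\le M$ and unit diagonal constraints. For a set of costs of positive Lebesgue measure, the semidefinite relaxation of (3) has a unique optimum, of rank one, while (3) has a non-optimal second-order critical point. The diagonal of the cost is irrelevant, and rescaling rows gives the statement for any $t$.

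Almost all of these costs are bad. The non-optimal point has $S\not\succeq0$. It has rank $r$, since $Pc=0$ with $c\ne0$ would give a negative tangent direction $xc^\top$. By Sard's theorem, almost every linear function is Morse on the manifold of rank-$r$ positive semidefinite matrices with diagonal $t$, and then this point is stable. The rank-one optimum has $S\succeq0$ by duality. For each sign pattern, the condition $\operatorname{rank}S<M-1$ defines a proper algebraic set of $J$.

Now fix distinct rows $p_1,\dots,p_M$ and distinct columns $q_1,\dots,q_M$. For $a\ne b$ set

$$
\Xi_{k,ab}=\sqrt n\,(A_k)_{p_aq_b},\qquad J_\Xi(z)_{ab}=\tfrac12\sum_kz_k(\Xi_{k,ab}+\Xi_{k,ba}).
$$

The law of $\Xi$ does not depend on $n$. The upper-triangular entries of $2J_\Xi(\mathbf 1)$ are independent with density $f*f$, for some symmetric density $f$. This convolution is lower semicontinuous and positive at zero, hence positive near zero. The bad set is a cone of positive measure, so $J_\Xi(\mathbf 1)$ is bad with positive probability. Fix $\Xi^0$ in the support of $\Xi$ with $J_{\Xi^0}(\mathbf 1)$ bad.

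**Step 2: A deterministic criterion.** Given $\delta>0$, put $\theta=1/(\delta\sqrt n)$ and $Z=[\frac12,2]^M$. Split $H_k/\theta$ into blocks $\tilde C_k,\tilde B_k,\tilde D_k$, where $\tilde C_k$ is indexed by the $2M$ coordinates $p_a,\,m+q_a$. Let $\Sigma(z)=\tilde B(z)^\top(I-\tilde D(z))^{-1}\tilde B(z)$. Consider the conditions:

1. $\delta\le\omega$ and $\lambda/\theta\le\omega$;
2. $\|A_k/\theta-e_{p_k}e_{q_k}^\top\|\le2\omega$ for all $k$;
3. $|\Xi-\Xi^0|<\omega$;
4. $|\Sigma_{ab}(z)|\le\omega\delta$ for all $a\ne b$ and $z\in Z$.

We claim that, for small enough $\omega$, they force a spurious local minimum at rank $r$ and a full optimum at rank one. It suffices to check the hypotheses of Lemma 2 along any sequence with $\omega\to0$, with $g=\mathbf 1$ and $J=J_{\Xi^0}$. The lemma then applies to both points in the definition of badness.

Let $e_k^\pm=(e_{p_k}\pm e_{m+q_k})/\sqrt2$, and take the $e_k^+$ as the first $M$ basis vectors. Condition 2 gives (i). For (ii), put $\Gamma=\tilde C(z)+\Sigma(z)$. Taking Schur complements in two stages gives

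$$
F=\Gamma_{++}+\Gamma_{+-}(I-\Gamma_{--})^{-1}\Gamma_{-+}.\tag{13}
$$

Write $\Gamma=\Gamma^0+\delta\Gamma^1$, where $\Gamma^0$ consists of the $2\times2$ blocks on the pairs $(e_k^+,e_k^-)$. These blocks tend to $\operatorname{diag}(z_k,-z_k)$. By conditions 3 and 4, $\Gamma^1$ is bounded and $\Gamma^1_{++}\to J_{\Xi^0}(z)$.

The map (13) sends $\Gamma^0$ to a diagonal matrix. Its differential at the limit of $\Gamma^0$ is restriction to the $++$ block. So the off-diagonal part of $F$ is $\delta(J_{\Xi^0}(z)+o(1))$, uniformly on $Z$. This proves the claim. Fix such an $\omega\le1/(8M)$ with $1/\omega$ an integer.

**Step 3: One large entry per feature.** Let $\gamma>0$ be a small constant. For large $s$ satisfying (11), take $n=\lfloor\sqrt{\gamma/\psi(s)}\rfloor$. Then $\sqrt n/s\le C\gamma^{1/4}$. Some interval $(s',s'+\omega s]\subset(s,2s]$ contains $\xi$ with probability at least $\omega\psi(s)/4$. Set $\delta=1/s'$.

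For $k=(i,j)$, call the summand $\pm G_{ij}$ of $A_k$ its *own* Jacobian. Let $\mathcal E$ be the event that, after multiplication by $\sqrt n$:

- each own Jacobian has exactly one entry of modulus above $s$, and this entry lies in $(s',s'+\omega s]$;
- the positions $(p_k,q_k)$ of these entries lie in distinct rows and columns;
- for CE, the true-class Jacobians have no entry of modulus above $s$.

Then

$$
\mathbb P(\mathcal E)\ge\big((m-M)(n-M)\,\omega\psi(s)/4\big)^M(1-\psi(s))^{KNmn},
$$

which stays bounded away from zero for fixed $\gamma$.

Condition on $\mathcal E$ and on the positions. All other entries are now independent copies of $\xi$ conditioned on $|\xi|\le s$. For large $s$, condition 3 has probability at least some $\pi_0>0$ that does not depend on $\gamma$. Condition 1 holds if $\gamma$ is small. Condition 2 fails with probability at most $C\gamma^{1/4}/\omega+o(1)$. This follows from (12), after filling the exceptional positions with independent truncated copies.

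**Step 4: The remaining couplings.** Condition 2 implies $\max_k\|\tilde D_k\|\le1/(4M)$. Condition on matrices $\tilde D_k$ obeying this bound, and expand $\Sigma(z)$ in a Neumann series. Its coefficients are

$$
(\tilde B_ke_a)^\top\tilde D_{k_1}\cdots\tilde D_{k_l}(\tilde B_{k'}e_b).
$$

For $a\ne b$, the two outer vectors and the $\tilde D_k$ involve disjoint sets of positions, so they are independent. The outer vectors have independent centered coordinates of variance at most $2\delta^2$. Each coefficient therefore has $L^2$ norm at most

$$
2\delta^2\|\tilde D_{k_1}\cdots\tilde D_{k_l}\|_F\le C\delta^2\sqrt n\,(4M)^{-l}.
$$

There are $M^{l+2}$ such coefficients, each multiplying a monomial bounded by $2^{l+2}$ on $Z$. Summing over $l$ gives

$$
\mathbb E\sup_Z|\Sigma_{ab}|\le C\delta^2\sqrt n\le C\gamma^{1/4}\delta.
$$

Choose $\gamma$ so small that, for large $s$, condition 2 or condition 4 fails with probability below $\pi_0/2$. All four conditions then hold with probability at least $\pi_0\mathbb P(\mathcal E)/2$, for arbitrarily large $n$. ∎

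### D.3 Proof of Theorem 3

Under regular variation, (11) holds for all large $s$. Since $\psi$ is continuous, every large $n$ occurs in Step 3 above. This proves the statement about $\liminf$.

For MSE and binary CE, the $A_k$ are independent. The entries of $\sqrt nA_k$ are i.i.d., symmetric and regularly varying with index $-\alpha$. Let $b_n$ be the level that their modulus exceeds with probability $1/(mn)$. Then $\theta=b_n/\sqrt n\to\infty$.

Fix $\beta>0$. With probability tending to one, the entries of $A_1/\theta,\dots,A_M/\theta$ above $\beta$ in modulus occupy distinct rows and columns. By (12), the other entries form matrices of expected norm at most $C\beta^{1-\alpha/4}$ for large $n$. Let $\beta\to0$ slowly. Up to errors of norm $o_{\mathbb P}(1)$, the matrices $A_k/\theta$ then have all their nonzero entries in mutually distinct rows and columns.

Let $g_k$ and $g_k'$ be the two largest moduli of entries of $A_k/\theta$. They converge in law to the top two points of a Poisson process of intensity $\alpha x^{-\alpha-1}dx$. In particular, $0<g_k'<g_k<\infty$ in the limit. As in Appendix B, it suffices to treat deterministic sequences along which the errors vanish and $(g,g')$ converges to such a limit.

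Take as the $k$-th basis vector $(e_{p_k}\pm e_{m+q_k})/\sqrt2$, using the position and sign of the largest entry of $A_k$. Then $D(z)\preceq\max_kz_kg_k'+o(1)$, so hypothesis (i) of Lemma 2 holds near $z^0$. The off-diagonal part of $F$ tends to zero uniformly. Hence (ii) holds with $J=0$ if $\delta\to0$ slowly enough. All $2^M$ sign patterns now give local minimizers. Modulo a global sign, they give $2^{M-1}$ nonzero, pairwise non-proportional updates.

It remains to show that, almost surely, at most one of these is global. For fixed $\lambda>0$, the rank-one minimizers lie in a compact set independent of $(A_k)$. The optimal value is thus Lipschitz in $(A_k)$, and so is differentiable almost everywhere. At a point of differentiability, its gradient in $A_k$ equals $-z_kuv^\top$ for every minimizer. A nonzero minimizer has $z\ne0$ by (1). So all nonzero minimizing updates are proportional. ∎

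## E Proof of Lemma 3

Let $\mathcal S_l$ be the set of $m\times n$ matrices having $1$ as a singular value of multiplicity exactly $l\ge1$. Let $O_1,O_2$ hold the corresponding left and right singular vectors. The map $A\mapsto A^\top A-I$ is transverse to the symmetric matrices of corank $l$, because it pulls a normal vector $O_2BO_2^\top$ back to $2O_1BO_2^\top$. So $\mathcal S_l$ is a manifold with normal space $\{O_1BO_2^\top:B=B^\top\}$.

The map $(z,(A_k))\mapsto A(z)$ is a submersion for $z\ne0$. By parametric transversality, for almost every $(A_k)$ the map $z\mapsto A(z)$ is transverse to every $\mathcal S_l$. This means that no nonzero normal vector is orthogonal to all the $A_k$. After rescaling $z$, it gives the following for every $\lambda>0$ and every symmetric $W$:

$$
H(z)W=\lambda W\ \text{ and }\ \langle H_k,W\rangle=0\text{ for all }k\quad\Longrightarrow\quad W=0.\tag{14}
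$$

Suppose an SOSP $U$ violates (2), and let $x$ be a unit eigenvector of $H(z)$ with eigenvalue $\lambda'>\lambda$. If $Uc=0$ for some $c\ne0$, then $V=xc^\top$ makes (1) negative. So $U$ has rank $r$.

The pairs $(B,c)$ with $B$ symmetric $r\times r$ and $c\in\mathbb R^r$ form a space of dimension $r(r+3)/2>M$. Some nonzero pair therefore satisfies $\ell(UB+xc^\top)=0$. The Hessian in this direction is $(\lambda-\lambda')|c|^2$, so $c=0$. Applying (14) to $W=UBU^\top$ now gives $B=0$, a contradiction. ∎
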